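# Time-Consistent Risk Measures on Orlicz Hearts: A Sharp Growth Threshold in Continuous Filtrations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality theory of Cheridito and Li for real-valued convex risk measures applies to every Orlicz heart $M^\Phi$. We determine which of these spaces carry non-linear examples that are time-consistent in continuous time. The answer depends on $\kappa(\Phi)=\liminf_{x\to\infty}\log(\Phi(x)/x)/\sqrt{2\log x}$. If all martingales of a non-trivial filtration are continuous, such examples exist if and only if $\kappa(\Phi)>0$. In particular, there are none on $L^1$ or $L\log L$. If some martingale jumps, they exist on every Orlicz heart. In the continuous case with $\kappa(\Phi)<\infty$, the ask price of a $[0,1]$-valued claim is at most the Wang transform of its bid price with parameter $2\kappa(\Phi)$. In a Brownian filtration this parameter is optimal for each such $\Phi$. The restrictions follow from a pathwise bound on likelihood ratios that holds in any filtration. A second argument, which uses no duality, gives the same price bound for time-consistent star-shaped risk measures with continuous price processes. Neither law-invariance nor strict monotonicity is assumed.

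**Key Words:** time-consistency, convex risk measures, star-shaped risk measures, Orlicz hearts, penalty functions, bid-ask spreads, Wang transform

## 1 Introduction

Cheridito and Li (2009) showed that a convex monetary risk measure $\rho$ on an Orlicz heart $M^\Phi$ is real-valued as soon as its domain has an algebraic interior point. In that case

$$\rho(X)=\max_{\mathbb Q}\left\{\mathrm E_{\mathbb Q}[-X]-\rho^\#(\mathbb Q)\right\},\tag{1.1}$$

and the penalty $\rho^\#(\mathbb Q)$ grows at least linearly in the dual Orlicz norm of $d\mathbb Q/d\mathbb P$. Their theorems hold for all real-valued Young functions $\Phi$, and their transformed norm risk measures supply non-linear examples on every Orlicz heart, down to Average Value-at-Risk on $L^1$.

When information arrives over time, one would like $\rho$ to be time-consistent as well. The dual description of this property is well understood; see Delbaen (2006), Cheridito et al. (2006) and Föllmer and Penner (2006). Together with law-invariance it is very restrictive, as shown by Kupper and Schachermayer (2009). Without law-invariance, backward stochastic differential equations provide many examples; see Coquet et al. (2002) and Delbaen et al. (2010).

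The earlier work closest to ours concerns the integrability that such equations require. For generators bounded by $k|z|$ on the time interval $[0,1]$, Hu and Tang (2018) obtained solutions when the terminal value has a finite moment with respect to

$$x\exp\big(\mu\sqrt{2\log(1+x)}\big)\tag{1.2}$$

for some $\mu>k$. They gave counterexamples for $\mu<k$. Fan and Hu (2019) settled the case $\mu=k$, and Fan et al. (2023) refined the counterexamples. So the scale (1.2) and its sufficiency are known. The counterexamples, however, concern the particular generator $k|z|$ and use the fact that a lognormal density occurs in its dual representation. They leave open whether other time-consistent risk measures, built for instance from bounded densities, need less integrability.

We show that the scale (1.2) is unavoidable. Put

$$\kappa(\Phi):=\liminf_{x\to\infty}\frac{\log(\Phi(x)/x)}{\sqrt{2\log x}}\in[0,\infty].\tag{1.3}$$

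Suppose that all martingales are continuous and $\kappa(\Phi)<\infty$. Then every real-valued, time-consistent, convex risk measure on $M^\Phi$ satisfies

$$\rho(-X)\le N\big(N^{-1}(-\rho(X))+2\kappa(\Phi)\big)\quad\text{for }0\le X\le1,\tag{1.4}$$

where $N$ is the standard normal distribution function. Here $\rho(-X)$ and $-\rho(X)$ are the ask and bid prices of $X$, and the function on the right is the distortion of Wang (2000). Thus the choice of the space alone limits the spread. If $\kappa(\Phi)=0$, the maximum in (1.1) runs over a single measure.

The paper is organized as follows. Section 2 contains the definitions and two lemmas. In Section 3 we show, in an arbitrary filtration, that the log-likelihood ratio of two measures with finite penalty has continuous quadratic variation at most $4\kappa(\Phi)^2$, and we deduce (1.4). The proof switches between the two measures according to coin tosses. In Section 4 we replace convexity by star-shapedness, so that (1.1) is no longer available. Assuming continuous price processes, we obtain (1.4) from a randomized betting strategy. In Section 5 we characterize the pairs of a filtration and a Young function that admit a non-linear time-consistent convex risk measure. We also show that the constants are optimal and examine the assumptions.

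## 2 Notation and definitions

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,1]},\mathbb P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F_1=\mathcal F$ non-trivial. Martingales are taken càdlàg. The filtration is called *continuous* if all its martingales are continuous. The letter $\xi$ denotes a standard normal variable on an auxiliary space.

Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is convex with $\Phi(0)=0$ and $\Phi(x)\to\infty$ as $x\to\infty$. Its conjugate $\Psi(y)=\sup_{x\ge0}\{xy-\Phi(x)\}$ may take the value $\infty$. The Orlicz heart $M^\Phi$ consists of all $X$ with $\mathrm E[\Phi(c|X|)]<\infty$ for every $c>0$. It is a Banach lattice under

$$\|X\|_\Phi=\inf\{\lambda>0:\mathrm E[\Phi(|X|/\lambda)]\le1\},$$

it contains $L^\infty$ as a dense subspace, and its dual is the Orlicz space $L^\Psi$. We write $\mathcal D^\Psi$ for the set of probability measures with density in $L^\Psi$.

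By a *risk measure* we always mean a real-valued decreasing map $\rho$ on $M^\Phi$ such that $\rho(X+c)=\rho(X)-c$ for $c\in\mathbb R$. We set

$$\pi(X):=\rho(-X),\qquad \rho^\#(\mathbb Q):=\sup_{X\in M^\Phi}\{\mathrm E_{\mathbb Q}[X]-\pi(X)\},\quad\mathbb Q\in\mathcal D^\Psi .$$

If $\rho$ is convex, then (1.1) holds with the maximum taken over $\mathcal D^\Psi$, by Theorem 4.6 of Cheridito and Li (2009).

**Definition 2.1** *A risk measure $\rho$ on $M^\Phi$ is time-consistent if there are maps $\pi_t:L^\infty\to L^\infty(\mathcal F_t)$, $t\in[0,1]$, such that $\pi_0=\pi$ on $L^\infty$ and the following hold:*

(N) **Normalization:** $\pi_t(0)=0$

(M) **Monotonicity:** $\pi_t(X)\le\pi_t(Y)$ *if* $X\le Y$

(T) **Conditional translation:** $\pi_t(X+Z)=\pi_t(X)+Z$ *for* $Z\in L^\infty(\mathcal F_t)$

(R) **Recursiveness:** $\pi_s(\pi_t(X))=\pi_s(X)$ *for* $s\le t$.

Conditional prices are thus required only for bounded claims. By (M) and (T), an inequality $|X-Y|\le Z$ with $Z\in L^\infty(\mathcal F_t)$ implies $|\pi_t(X)-\pi_t(Y)|\le Z$. Hence $\pi_t$ is $1$-Lipschitz in the supremum norm. It is also *local*: if $X=Y$ on $A\in\mathcal F_t$, then $\pi_t(X)=\pi_t(Y)$ on $A$. For $t_0<\dots<t_n$ and $X_j\in L^\infty(\mathcal F_{t_{j+1}})$, backward induction gives

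$$\pi_{t_j}(X_j)\ge0\ \text{ for all }j<n\quad\Longrightarrow\quad\pi\Big(\sum_{j<n}X_j\Big)\ge0,\tag{2.1}$$

and the same implication holds with equalities on both sides.

Finiteness on $M^\Phi$ is used through the next lemma. Its proof is the series argument from Lemma 4.1 of Cheridito and Li (2009).

**Lemma 2.2** *For every risk measure on $M^\Phi$ there are $r\in(0,1]$ and $a>0$ such that $\pi(X)\le a$ whenever $\|X\|_\Phi\le r$.*

*Proof.* Otherwise there are $X_n$ with $\|X_n\|_\Phi\le2^{-n}$ and $\pi(X_n)\ge n$. Then $X=\sum_n|X_n|$ lies in $M^\Phi$ and $\pi(X)\ge n$ for all $n$, which is impossible. □

The index (1.3) is $0$ for $\Phi(x)=x$ and for $\Phi(x)=x\log(1+x)$. It equals $\mu$ if $\Phi$ agrees with (1.2) for large $x$, and it is infinite for $\Phi(x)=x^p$, $p>1$. To relate it to lognormal variables, define

$$\mathcal K(\Phi):=\{k\ge0:\mathrm E[\Psi(ce^{k\xi})]<\infty\text{ for some }c>0\}.$$

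This set contains $0$, because $\Psi$ is finite near the origin.

**Lemma 2.3** *If $0\le k<\kappa(\Phi)$, then $k\in\mathcal K(\Phi)$. If $k\in\mathcal K(\Phi)$, then $k\le\kappa(\Phi)$.*

*Proof.* Let $k<l<\kappa(\Phi)$. There is $x_0\ge1$ such that $\Phi(x)\ge x\exp(l\sqrt{2\log x})$ for $x\ge x_0$. For $y>0$, it follows that $xy-\Phi(x)\le0$ once $x$ exceeds both $x_0$ and $\exp((\log y)^2/(2l^2))$. Therefore

$$\Psi(e^{k\xi})\le e^{k\xi}\big(x_0+e^{k^2\xi^2/(2l^2)}\big),$$

and the right side is integrable.

Now let $k>0$ and $b:=\mathrm E[\Psi(ce^{k\xi})]<\infty$. For $x>1$ define $t(x)$ by $N(-t(x))=1/x$. Markov's inequality gives $\Psi(ce^{kt(x)})\le bx$, so Young's inequality yields $\Phi(x)/x\ge ce^{kt(x)}-b$. Since $t(x)/\sqrt{2\log x}\to1$, we get $\kappa(\Phi)\ge k$. □

We also use a standard comparison. If $S$ is a continuous local martingale with $S_0=0$ and $\langle S\rangle_1\le k^2$, then

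$$\mathrm E\big[g(e^{S_1-\langle S\rangle_1/2})\big]\le\mathrm E\big[g(e^{k\xi-k^2/2})\big]\tag{2.2}$$

for every lower semicontinuous convex $g:[0,\infty)\to[0,\infty]$. Indeed, on an extended space $S_1=W_{\langle S\rangle_1}$ for a Brownian motion $W$, in a filtration for which $\langle S\rangle_1$ is a stopping time (Revuz and Yor, 1999, Section V.1). Optional sampling and Jensen's inequality give (2.2).

## 3 Robust representations under time-consistency

### 3.1 Measures with finite penalty

Let $\mathbb Q^+,\mathbb Q^-\in\mathcal D^\Psi$ have density processes $Z^+,Z^-$, and assume that $A:=\{Z_1^+Z_1^->0\}$ has positive probability. On $A$, almost every path of $Z^\pm$ is bounded away from zero. So

$$L:=\log Z^+-\log Z^-$$

is a semimartingale under $\mathbb P[\,\cdot\mid A]$. We denote the continuous part of its quadratic variation by $[L]^c$. The following theorem requires neither convexity nor continuity of the filtration.

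**Theorem 3.1** *Let $\rho$ be a time-consistent risk measure on $M^\Phi$, and suppose that $\rho^\#(\mathbb Q^+)$ and $\rho^\#(\mathbb Q^-)$ are finite. If $k>0$ and $\mathbb P[A\cap\{[L]^c_1\ge4k^2\}]>0$, then $k\in\mathcal K(\Phi)$. In particular,*

$$[L]_1^c\le4\kappa(\Phi)^2\quad\text{almost surely on }A.\tag{3.1}$$

*Proof.* Choose $\delta,p>0$ such that

$$B:=\{Z_1^+\wedge Z_1^-\ge\delta,\ [L]^c_1\ge4k^2\}$$

has probability $3p$. Put

$$C:=\frac{1+\rho^\#(\mathbb Q^+)+\rho^\#(\mathbb Q^-)}{\delta p},\qquad C':=\frac{a+C}{r},$$

with $a,r$ from Lemma 2.2. For a given $n$, a subscript $j$ on $\mathcal F$, $\pi$, $Z^\pm$ or $L$ will refer to time $j/n$. The constants above do not depend on $n$.

*Step 1: One-step penalties.* For $j<n$, let $R_j^\pm:=Z^\pm_{j+1}/Z^\pm_j$ with $0/0:=1$. Then $\mathrm E[R^\pm_j\mid\mathcal F_j]=1$. As in the discrete-time theory of Cheridito et al. (2006) and Föllmer and Penner (2006), consider

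$$\alpha_j^\pm:=\operatorname{ess\,sup}\big\{\mathrm E[R^\pm_jX\mid\mathcal F_j]:X\in L^\infty(\mathcal F_{j+1}),\ \pi_j(X)=0\big\}.$$

The family in braces contains $0$ and is upward directed by locality. If $X_j$ is admissible at step $j$ for each $j$, then $\pi(\sum_jX_j)=0$ by (2.1). Hence

$$\mathrm E_{\mathbb Q^\pm}\Big[\sum_j\mathrm E[R^\pm_jX_j\mid\mathcal F_j]\Big]=\mathrm E_{\mathbb Q^\pm}\Big[\sum_jX_j\Big]\le\rho^\#(\mathbb Q^\pm).$$

Monotone convergence gives $\mathrm E_{\mathbb Q^\pm}[\sum_j\alpha^\pm_j]\le\rho^\#(\mathbb Q^\pm)$. Define the decreasing events

$$\Gamma_j:=\Big\{\sum_{i\le j}(\alpha_i^++\alpha_i^-)\le C\Big\}\in\mathcal F_j,\qquad\Gamma:=\Gamma_{n-1}.$$

Both terminal densities are at least $\delta$ on $B$. So Markov's inequality shows that

$$\mathbb P[B\setminus\Gamma]\le p.\tag{3.2}$$

*Step 2: Switching between the measures.* Fix signs $\varepsilon_0,\dots,\varepsilon_{n-1}$. The process $D_j:=\prod_{i<j}R_i^{\varepsilon_i}$ is a non-negative martingale with $D_0=1$. Let $X\in L^\infty$ vanish outside $\Gamma$, and set $Y_j:=\pi_j(X)$. Then $\pi_j(Y_{j+1}-Y_j)=0$. By locality, $Y_j$ and $Y_{j+1}$ vanish outside $\Gamma_j$. Consequently,

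$$\begin{aligned}\mathrm E[D_nX]-\pi(X)&=\sum_j\mathrm E\big[D_j1_{\Gamma_j}R_j^{\varepsilon_j}(Y_{j+1}-Y_j)\big]\\&\le\sum_j\mathrm E\big[D_j1_{\Gamma_j}\alpha_j^{\varepsilon_j}\big]=\mathrm E\Big[D_n\sum_j1_{\Gamma_j}\alpha_j^{\varepsilon_j}\Big]\le C.\end{aligned}$$

For a non-zero bounded $X\ge0$, apply this to $r1_\Gamma X/\|X\|_\Phi$. By Lemma 2.2,

$$\mathrm E[D_n1_\Gamma X]/C'\le\|X\|_\Phi\le1+\mathrm E[\Phi(X)].$$

Subtract $\mathrm E[\Phi(X)]$ and maximize pointwise over increasing finite sets of rational values for $X$. Monotone convergence gives

$$\mathrm E[\Psi(D_n1_\Gamma/C')]\le1\quad\text{for every choice of signs.}\tag{3.3}$$

With $\Delta_j:=(L_{j+1}-L_j)/2$, we have on $B$

$$D_n=(Z_n^+Z_n^-)^{1/2}\exp\Big(\sum_j\varepsilon_j\Delta_j\Big)\ge\delta\exp\Big(\sum_j\varepsilon_j\Delta_j\Big).\tag{3.4}$$

*Step 3: Small increments.* Fix $l\in(0,k)$ and $\eta>0$, and let

$$B_n:=B\cap\Gamma\cap\Big\{\sum_j\Delta_j^21_{\{|\Delta_j|\le\eta\}}\ge l^2\Big\}.$$

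We claim that $\mathbb P[B_n]\ge p$ for large $n$. Let $L'$ be obtained from $L$ by removing the finitely many jumps of modulus greater than $\eta$. The sums of squared increments of $L'$ converge in probability on $A$ to its total quadratic variation (Jacod and Shiryaev, 2003, Theorem I.4.47). On $B$ this limit is at least $4k^2$.

Along almost every path, all increments of $L'$ have modulus at most $2\eta$ when $n$ is large. They agree with those of $L$ except on the intervals containing a removed jump. On these intervals they tend to zero, because $L'$ is continuous at the removed jump times. Together with (3.2), this proves the claim.

*Step 4: Averaging over the signs.* Now take the signs independent and symmetric, on a separate space. The function $g(u):=\Psi(\delta e^u/C')$ is non-negative, convex and lower semicontinuous. Define

$$m(l,\eta):=\inf\Big\{\mathrm E_\varepsilon\Big[g\Big(\sum_j\varepsilon_jc_j\Big)\Big]:\sum_jc_j^2=l^2,\ \max_j|c_j|\le\eta\Big\},$$

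where the infimum is over finite real sequences. The expectation is even and convex in each $c_j$, hence increasing in $|c_j|$. Thus $\mathrm E_\varepsilon[g(\sum_j\varepsilon_j\Delta_j)]\ge m(l,\eta)$ on $B_n$. Averaging (3.3) and using (3.4), we obtain $m(l,\eta)\le1/p$.

Let $l\uparrow k$ and $\eta\downarrow0$, and choose nearly minimizing sequences. By Lindeberg's theorem, the corresponding sums converge in law to $k\xi$. Lower semicontinuity gives $\mathrm E[g(k\xi)]\le1/p$, so $k\in\mathcal K(\Phi)$. Finally, (3.1) follows from Lemma 2.3. □

### 3.2 Convex risk measures in continuous filtrations

If $\kappa(\Phi)<\infty$, we write $w(p):=N(N^{-1}(p)+2\kappa(\Phi))$. With $w(0)=0$ and $w(1)=1$, this function is continuous and increasing on $[0,1]$.

**Corollary 3.2** *Assume that the filtration is continuous and $\kappa(\Phi)<\infty$. Let $\rho$ be a time-consistent convex risk measure on $M^\Phi$. Then the following hold:*

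(i) *If $\mathbb Q,\mathbb Q'$ have finite penalty, then $\mathrm E_{\mathbb Q'}[X]\le w(\mathrm E_{\mathbb Q}[X])$ for $0\le X\le1$. In particular, $\mathbb Q$ and $\mathbb Q'$ are equivalent.*

(ii) *$\rho(-X)\le w(-\rho(X))$ for $0\le X\le1$.*

(iii) *If $\kappa(\Phi)=0$, there is $\mathbb Q\in\mathcal D^\Psi$ such that $\rho(X)=\mathrm E_{\mathbb Q}[-X]$ for all $X\in M^\Phi$.*

*Proof.* (i) Write $\kappa=\kappa(\Phi)$. For $0<\lambda<1$, the mixtures $(1-\lambda)\mathbb Q+\lambda\mathbb Q'$ and $\lambda\mathbb Q+(1-\lambda)\mathbb Q'$ are equivalent and have finite penalty. Since we can let $\lambda\downarrow0$, it suffices to treat equivalent $\mathbb Q,\mathbb Q'$.

The density process $U$ of $\mathbb Q'$ with respect to $\mathbb Q$ is then a strictly positive continuous $\mathbb Q$-martingale. So $U=\exp(S-\langle S\rangle/2)$ for a continuous local $\mathbb Q$-martingale $S$, and (3.1) gives $\langle S\rangle_1\le4\kappa^2$. If $\kappa=0$, then $\mathbb Q'=\mathbb Q$. The assertion is also clear if $\mathrm E_{\mathbb Q}[X]\in\{0,1\}$. Otherwise write $\mathrm E_{\mathbb Q}[X]=N(u)$ and put $c=\exp(-2\kappa u-2\kappa^2)$. By (2.2) under $\mathbb Q$,

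$$\begin{aligned}\mathrm E_{\mathbb Q'}[X]&\le cN(u)+\mathrm E_{\mathbb Q}[(U_1-c)^+]\le cN(u)+\mathrm E\big[(e^{2\kappa\xi-2\kappa^2}-c)^+\big]\\&=\mathrm E\big[e^{2\kappa\xi-2\kappa^2}1_{\{\xi>-u\}}\big]=N(u+2\kappa).\end{aligned}$$

(ii) Let $\mathbb Q$ and $\mathbb Q'$ attain the maximum in (1.1) for $X$ and $-X$, respectively. Since $\rho^\#\ge0$, we have $\rho(-X)\le\mathrm E_{\mathbb Q'}[X]$ and $\mathrm E_{\mathbb Q}[X]\le-\rho(X)$. Now apply (i).

(iii) By (i) and (1.1), exactly one measure has finite penalty. Its penalty is zero because $\rho(0)=0$. □

## 4 Star-shaped risk measures

Star-shaped risk measures include the normalized convex ones and the positively homogeneous ones; see Castagnoli et al. (2022) and, for the dynamic case, Laeven et al. (2023). Their penalty function can be identically infinite, in which case Theorem 3.1 gives no information. In this section, $\rho$ is a time-consistent risk measure on $M^\Phi$ whose conditional prices satisfy

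(S) **Star-shapedness:** $\pi_t(\lambda X)\ge\lambda\pi_t(X)$ for all $t$, all $X\in L^\infty$ and all constants $\lambda\ge1$

(C) **Continuous paths:** $t\mapsto\pi_t(X)$ has a continuous version for every $X\in L^\infty$.

By locality and uniform approximation, (S) extends to

$$\pi_t(GX)\ge G\pi_t(X)\quad\text{for }G\in L^\infty(\mathcal F_t)\text{ with values in }\{0\}\cup[1,\infty).\tag{4.1}$$

### 4.1 A randomized betting strategy

We shall bet in each short period on the price increment of one of $m$ claims, chosen at random. By (4.1), the resulting wealth has ask price at least equal to the initial wealth, whichever claims are chosen. If the initial spread is too large, the stakes can be arranged so that the wealth is small on average over the choices, contradicting Lemma 2.2. The stakes come from a special function, in the manner of Burkholder (1984). Test functions of a similar exponential form are used for a priori estimates in Fan and Hu (2019).

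**Proposition 4.1** *Assume* (S) *and* (C). *Let $I\subset\mathbb R^m$ be a product of compact intervals, and let $f$ be continuous on an open set containing $I$. Suppose that on $\{f>0\}$ the function $f$ is $C^2$, has strictly positive partial derivatives, and satisfies*

$$D^2f(y)[h,h]\ge f(y)\,q(y,h)\quad\text{whenever }\nabla f(y)\cdot h=0,\tag{4.2}$$

*where $q(y,h):=m\sum_i(\partial_if(y)h_i)^2$. If $(X_1,\dots,X_m)$ takes values in $I$ and $f(X_1,\dots,X_m)\le0$, then*

$$f(\pi(X_1),\dots,\pi(X_m))\le\kappa(\Phi).$$

*Proof.* Denote the left side by $f_0$, and suppose that $\kappa(\Phi)<k<f_0$. Put $c:=2(1+\max_If)$. Choose $0<\varepsilon<\min(1,f_0)$ so small that, with $\gamma:=1-\varepsilon$,

$$k+c\sqrt\varepsilon<\gamma f_0.\tag{4.3}$$

Let $K:=\{y\in I:f(y)\ge\varepsilon\}$. By (1.3), there are arbitrarily large $x$ such that

$$\Phi(x)\le xe^{k\ell},\quad\text{where }\ell:=\sqrt{2\log x}.\tag{4.4}$$

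Only such $x$ are considered below.

*Step 1: The stakes.* For $0<v<x^{1+\varepsilon}$, define

$$s(v):=\sqrt{(1+\varepsilon)\ell^2-2\log v},\qquad U(v,y):=v\,e^{-\gamma f(y)s(v)}.$$

For $1\le v\le x$ we have $\sqrt\varepsilon\,\ell\le s(v)\le2\ell$. On $[1,x]\times K$ set

$$\beta:=1+\frac{\gamma f}{s},\qquad\theta:=\frac{\gamma s}{\beta},\qquad H_i(v,y):=m\,v\,\theta\,\partial_if(y).$$

If $x$ is large, then $H_i\ge1$ on this set. We claim that for every sufficiently large $x$ there is $\eta>0$ such that

$$\max_i|H_i(v,y)h_i|\le\frac12\quad\text{and}\quad\frac1m\sum_{i=1}^mU\big(v+H_i(v,y)h_i,\,y+h\big)\le U(v,y)\tag{4.5}$$

for all $(v,y)\in[1,x]\times K$ and $|h|\le\eta$.

To see this, regard $U$ as a function of $v$ and $f$. Since $s'(v)=-1/(vs)$,

$$vU_v=\beta U,\qquad U_f=-\gamma sU,\qquad U_{ff}=\gamma^2s^2U,$$

$$vU_{vf}=\Big(\frac\gamma s-\gamma s\beta\Big)U,\qquad v^2U_{vv}=\Big(\frac{\beta\gamma f}{s}+\frac{\gamma f}{s^3}\Big)U.$$

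Write $\mu:=\nabla f(y)\cdot h$. The $m$ numbers $H_ih_i/v$ have mean $\theta\mu$ and mean square $\theta^2q$. So the first derivative at the origin of the average in (4.5), in direction $h$, is $(\beta\theta-\gamma s)\mu U=0$. Its second derivative is

$$v^2U_{vv}\theta^2q+2vU_{vf}\theta\mu^2+U_{ff}\mu^2+U_fD^2f[h,h],$$

which equals $\gamma sU$ times

$$\gamma^2\Big(\frac1\beta+\frac1{\beta^2s^2}\Big)fq-\gamma\Big(s-\frac2{\beta s}\Big)\mu^2-D^2f[h,h].\tag{4.6}$$

By (4.2), $D^2f[h,h]-\gamma fq$ is strictly positive when $y\in K$, $|h|=1$ and $\mu=0$. By compactness there is a constant $C$, independent of $x$, such that

$$D^2f[h,h]-\gamma fq+C\mu^2>0\quad\text{for all }y\in K,\ |h|=1.$$

Since $\beta\ge1$ and $s\ge\sqrt\varepsilon\,\ell$, the expression (4.6) is at most $\gamma fq-C\mu^2-D^2f[h,h]$ for large $x$. For such an $x$, the Hessian in $h$ of the average in (4.5) is negative definite on the compact set $[1,x]\times K\times\{0\}$. It is jointly continuous in $(v,y,h)$ near this set. Taylor's formula now gives (4.5).

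*Step 2: The strategy.* Take $a,r$ from Lemma 2.2 and put $v_0:=a+2$. Using (4.3), fix $x$ so large that Step 1 applies and

$$v_0\le\min(x^\varepsilon,rx/2),\qquad s(rx/2)\le2\sqrt\varepsilon\,\ell,\qquad\frac{v_0}r\,e^{(k+c\sqrt\varepsilon-\gamma f_0)\ell}\le\frac12.\tag{4.7}$$

For $n\ge1$, let $Y_j^i:=\pi_{j/n}(X_i)$. The vectors $Y_j$ take values in $I$. Given indices $i_0,\dots,i_{n-1}\in\{1,\dots,m\}$, define

$$V_0:=v_0,\qquad V_{j+1}:=V_j+H_{i_j}(V_j,Y_j)\big(Y^{i_j}_{j+1}-Y^{i_j}_j\big)\quad\text{for }j<\sigma,$$

where $\sigma$ is the first $j$ with $V_j\notin[1,rx/2]$ or $f(Y_j)<\varepsilon$. We have $\sigma\le n$ because $f(Y_n)\le0$. Also, $|V_\sigma|\le b$ for a constant $b$ that depends neither on $n$ nor on the indices. Since $\pi_{j/n}(Y^i_{j+1}-Y^i_j)=0$, it follows from (4.1) and (2.1) that

$$\pi(V_\sigma)\ge v_0\quad\text{for every choice of indices.}\tag{4.8}$$

*Step 3: Averaging over the indices.* By (C), we can fix $n$ so that the event $\Omega_n:=\{\max_j|Y_{j+1}-Y_j|\le\eta\}$ satisfies $\Phi(b/r)\,\mathbb P[\Omega_n^c]\le1/2$. Choose the indices independently and uniformly on a separate space, with expectation $\mathrm E'$. Put $\hat V:=V_\sigma1_{\{V_\sigma\ge1\}}$.

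Fix $\omega\in\Omega_n$. By (4.5), $V_{j\wedge\sigma}$ stays in $[1/2,rx]$, and $U(V_{j\wedge\sigma},Y_{j\wedge\sigma})$ is a supermartingale in the filtration generated by the indices. Since $s(v_0)\ge\ell$ by (4.7),

$$\mathrm E'[U(V_\sigma,Y_\sigma)]\le v_0e^{-\gamma f_0\ell}.$$

If $V_\sigma\ge1$, there are two possibilities. Either $f(Y_\sigma)<\varepsilon$ and $s(V_\sigma)\le2\ell$, or $V_\sigma>rx/2$ and $s(V_\sigma)\le2\sqrt\varepsilon\,\ell$. In both cases $\gamma f(Y_\sigma)s(V_\sigma)\le c\sqrt\varepsilon\,\ell$. Hence

$$\hat V\le e^{c\sqrt\varepsilon\,\ell}\,U(V_\sigma,Y_\sigma).$$

As $\hat V/r\le x$, convexity and (4.4) give $\Phi(\hat V/r)\le e^{k\ell}\hat V/r$. By (4.7), we conclude that $\mathrm E'[\Phi(\hat V/r)]\le1/2$ on $\Omega_n$.

Integrating over $\Omega$ yields $\mathrm E'\mathrm E[\Phi(\hat V/r)]\le1$. So $\|\hat V\|_\Phi\le r$ for at least one choice of indices. For this choice,

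$$\pi(V_\sigma)\le\pi(\hat V+1)\le a+1<v_0,$$

contradicting (4.8). □

### 4.2 Price bounds

**Theorem 4.2** *Let $\rho$ be a time-consistent risk measure on $M^\Phi$ satisfying* (S) *and* (C), *and assume $\kappa(\Phi)<\infty$. Then the following hold:*

(i) *$\rho(-X)\le w(-\rho(X))$ for $0\le X\le1$.*

(ii) *If $X_1,\dots,X_m\in L^\infty$ are positive and $\prod_iX_i\ge1$, then their bid prices satisfy*

$$\prod_{i=1}^m(-\rho(X_i))^{1/m}\ge e^{-\kappa(\Phi)^2/2}.$$

(iii) *If $\kappa(\Phi)=0$ and all $\pi_t$ are positively homogeneous, there is $\mathbb Q\in\mathcal D^\Psi$ such that $\rho(X)=\mathrm E_{\mathbb Q}[-X]$ for all $X\in L^\infty$.*

*Proof.* (i) By uniform approximation, we may assume that $X$ is bounded away from $0$ and $1$. On $(0,1)^2$ let $f(y):=(u(y_1)+u(y_2))/2$, where $u=N^{-1}$. Then $u''=u\,(u')^2$. If $\nabla f(y)\cdot h=0$, put $z:=u'(y_1)h_1=-u'(y_2)h_2$. We find $q(y,h)=z^2$ and $D^2f(y)[h,h]=f(y)z^2$, so (4.2) holds. Since $f(X,1-X)=0$, Proposition 4.1 gives

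$$N^{-1}(\rho(-X))+N^{-1}(1+\rho(X))\le2\kappa(\Phi).$$

This is (i), because $N^{-1}(1-p)=-N^{-1}(p)$.

(ii) The $X_i$ are bounded away from zero. On $(-\infty,0)^m$ define

$$F(y):=-\frac1m\sum_i\log(-y_i),\qquad f:=\sqrt{2F^+}.$$

Where $f>0$ and $\nabla f\cdot h=0$, we have

$$f\,D^2f[h,h]=D^2F[h,h]=m\sum_i(\partial_iF\,h_i)^2=f^2q.$$

Proposition 4.1, applied to $(-X_1,\dots,-X_m)$, gives $F(\rho(X_1),\dots,\rho(X_m))\le\kappa(\Phi)^2/2$, as required.

(iii) Let $X_1,\dots,X_m\in L^\infty$ have sum zero. There is $d>0$ such that $\prod_i(1+tX_i)\ge(1-dt^2)^m$ for all small $t>0$. By (ii) and positive homogeneity,

$$\prod_i(1-t\rho(X_i))\ge(1-dt^2)^m.$$

Comparing first-order terms gives $\sum_i\rho(X_i)\le0$. The risk measure $X\mapsto-\rho(-X)$ satisfies the same hypotheses, with conditional prices $-\pi_t(-X)$. This gives the reverse inequality. Taking $m=2$ and $m=3$, we see that $\pi$ is linear on $L^\infty$. It is positive, satisfies $\pi(1)=1$, and is $\|\cdot\|_\Phi$-bounded by Lemma 2.2. Hence it is represented on $L^\infty$ by an element of $\mathcal D^\Psi$. □

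## 5 Examples

### 5.1 Risk measures generated by a martingale

Let $J$ be a martingale with $J_0=0$. For predictable $\theta$ with $|\theta|\le1$, let $Z^\theta$ be the stochastic exponential of $\int\theta\,dJ$, and put

$$\rho^J(X):=\sup_\theta\mathrm E[-Z_1^\theta X].$$

This is a standard construction; see Chen and Epstein (2002) and Delbaen (2006). In a Brownian filtration, finiteness under condition (a) below is essentially the estimate of Hu and Tang (2018).

**Lemma 5.1** *Suppose that $J\neq0$ and that one of the following holds:*

(a) *$J$ is continuous and $\langle J\rangle_1\le k^2$ for some $k\in\mathcal K(\Phi)$*

(b) *the total variation of $J$ is at most $1/2$.*

*Then $\rho^J$ is a non-linear, time-consistent, coherent risk measure on $M^\Phi$.*

*Proof.* In case (a), the $Z^\theta$ are strictly positive martingales, and (2.2) gives $\sup_\theta\mathrm E[\Psi(cZ_1^\theta)]<\infty$ for some $c>0$. By Young's inequality, $\rho^J$ is real-valued on $M^\Phi$. In case (b), $0<Z^\theta\le e^{1/2}$, so the $Z^\theta$ are martingales and $\rho^J$ is real-valued even on $L^1$. Coherence is clear.

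The admissible processes $\theta$ can be pasted at any time $t$ along events of $\mathcal F_t$. Therefore

$$\pi_t(X):=\operatorname*{ess\,sup}_\theta\mathrm E[XZ_1^\theta/Z_t^\theta\mid\mathcal F_t]$$

is the supremum of an upward directed family and satisfies (R); see Delbaen (2006). Properties (N), (M) and (T) are immediate. Finally, $\theta=0$ and $\theta=1$ give different measures, so $\rho^J$ is not linear. □

**Theorem 5.2** *The following are equivalent:*

(i) *There is a non-linear time-consistent convex risk measure on $M^\Phi$.*

(ii) *There is a non-linear time-consistent coherent risk measure on $M^\Phi$.*

(iii) *$\kappa(\Phi)>0$, or the filtration is not continuous.*

*Proof.* Clearly (ii) implies (i), and (i) implies (iii) by Corollary 3.2(iii). Assume (iii). It suffices to construct $J$ as in Lemma 5.1.

If the filtration is continuous, choose $0<k<\kappa(\Phi)$. Since $\mathcal F$ is non-trivial, there is a non-zero martingale starting at $0$. Stop it when its quadratic variation reaches $k^2$. The result satisfies (a) by Lemma 2.3.

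Otherwise some martingale $S$ jumps with positive probability at a stopping time $\tau$, which can be taken either predictable or totally inaccessible (Jacod and Shiryaev, 2003, Section I.2).

If $\tau$ is predictable, then $\mathrm E[\Delta S_\tau\mid\mathcal F_{\tau-}]=0$ on $\{\tau\le1\}$. So the event $A:=\{\tau\le1,\ \Delta S_\tau>0\}$ is not in $\mathcal F_{\tau-}$, and

$$J_t:=\tfrac12\big(1_A-\mathbb P[A\mid\mathcal F_{\tau-}]\big)1_{\{\tau\le t\}}$$

is a non-zero martingale satisfying (b).

If $\tau$ is totally inaccessible, the compensator $\Lambda$ of $1_{\{\tau\le t\}}$ is continuous. Let $J$ be the martingale $\frac14(1_{\{\tau\le t\}}-\Lambda_t)$, stopped when $\Lambda$ reaches $1$. It satisfies (b), and it jumps with probability $\mathrm E[\Lambda_1\wedge1]>0$. □

As an application, let $\mathrm T$ be a transformed norm risk measure of Cheridito and Li (2009) whose Orlicz heart $M^\Phi$ has $\kappa(\Phi)=0$. Average Value-at-Risk is one example. In a continuous filtration, a time-consistent convex capital requirement on $M^\Phi$ that exceeds $\mathrm T$ by at most a constant is real-valued, and therefore linear.

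### 5.2 Optimality of the constants

Let the filtration be generated by a Brownian motion $W$, and take $J=kW$ with $0<k\in\mathcal K(\Phi)$. The conditional prices of $\rho^J$ solve the backward equation with generator $k|z|$ (Chen and Epstein, 2002). So (S) and (C) hold. The choices $\theta=\pm1$ give measures $\mathbb Q^\pm$ with zero penalty, under which $W$ has drift $\pm k$.

For these measures $[L]_1^c=4k^2$. Hence the condition $k\in\mathcal K(\Phi)$ in Theorem 3.1 is exact, including at the endpoint $k=\kappa(\Phi)$.

For $X=1_{\{W_1>-u\}}$ with $u\in\mathbb R$, we have

$$\rho^J(-X)\ge N(u+k),\qquad-\rho^J(X)\le N(u-k).$$

By Lemma 2.3, every $k\in(0,\kappa(\Phi))$ is allowed. So the parameter $2\kappa(\Phi)$ in Corollary 3.2 and Theorem 4.2(i) cannot be lowered for any $\Phi$. For $\kappa(\Phi)=0$ this is already shown by $\rho(X)=\mathrm E[-X]$.

Finally, let $X_\pm=\exp(\pm k((W_1\wedge n)\vee(-n)))$. Then $X_+X_-=1$ and

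$$-\rho^J(X_\pm)\le\mathrm E_{\mathbb Q^\mp}[X_\pm]\longrightarrow e^{-k^2/2}\quad\text{as }n\to\infty.$$

Thus the constant in Theorem 4.2(ii) is optimal already for $m=2$.

### 5.3 The role of the assumptions

**1.** Theorem 3.1 does not depend on the tails of the two given densities. Let $\tau$ be the exit time of $W$ from $(-1,1)$, and let $\mathbb Q^\pm$ give $W$ the drift $\pm k$ up to time $\tau\wedge1$. Both densities are bounded and bounded away from zero. Nevertheless $[L]^c_1=4k^2$ on the non-null event $\{\tau>1\}$. So a time-consistent risk measure on $M^\Phi$ can give both measures a finite penalty only if $k\in\mathcal K(\Phi)$, exactly as without stopping.

**2.** Condition (C) cannot be omitted from Theorem 4.2. In any filtration that is not continuous, Theorem 5.2 gives a time-consistent coherent risk measure on $L^1$ with a positive spread. We do not know whether (C) can be omitted for non-convex risk measures when the filtration is continuous.

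**3.** Condition (S) cannot be omitted either. In the Brownian filtration, let $\pi_t(X)=Y_t$ for bounded $X$, where

$$Y_t=X+\int_t^1(|\zeta_s|\wedge1)\,ds-\int_t^1\zeta_s\,dW_s.$$

Generators of this sublinear kind are known to be compatible with $L^1$; see Briand et al. (2003). The maps $\pi_t$ satisfy (N), (M), (T), (R) and (C), and $\mathrm E[X]\le\pi_0(X)\le\mathrm E[X]+1$. Hence

$$\rho(X):=\sup_{b>0}\inf_{c>0}\pi_0\big(((-X)\wedge b)\vee(-c)\big)$$

is a time-consistent risk measure on $L^1$. For every non-constant bounded $X$ we have $\rho(-X)>\mathrm E[X]>-\rho(X)$. So the conclusion of Theorem 4.2(i) fails.

**4.** For the risk measure of the previous example, $X\mapsto-\rho(-X)$ corresponds to the generator $g(z)=-(|z|\wedge1)$. Since $g(\lambda z)\ge\lambda g(z)$ for $\lambda\ge1$, the comparison theorem shows that it satisfies (S). It also satisfies (C), but it is not linear on $L^\infty$. So positive homogeneity in Theorem 4.2(iii) cannot be weakened to star-shapedness.
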